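# Recovering the Kullback–Leibler divergence from Gaussian measures in the reproducing kernel Hilbert space setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite kernel maps each probability measure to a Gaussian measure on its reproducing kernel Hilbert space (RKHS). We show that the regularized Kullback–Leibler (KL) divergence between two such Gaussian measures can recover the *exact* KL divergence between the original measures. We give one explicit bounded kernel and one explicit normalization, both independent of the dimension, for which this happens as the regularization parameter $\gamma$ tends to zero. The measures may lie on unknown Lipschitz surfaces of mixed dimensions. After averaging in $\gamma$, the result extends to all measures with a logarithmic moment that vanish on sets of dimension zero. Kernels with the unaveraged property also exist on every complete separable metric space with a non-atomic reference measure. The regularized Rényi divergences converge to Jensen–Shannon divergences. The Gram matrix estimator from $m$ samples is consistent for the exact KL divergence precisely when $m\gamma/\log m\to\infty$. The underlying fact is that the Gaussian embedding becomes an isometry for the Fisher–Rao metric.

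## 1 Introduction

Comparing two distributions through Gaussian measures fitted in an RKHS goes back to Kondor and Jebara (2003) and Zhou and Chellappa (2006). Minh (2022) treated the infinite-dimensional case rigorously, using Alpha Log-Determinant (Log-Det) divergences. For a characteristic kernel and fixed $\gamma>0$, he obtained divergences $\mathrm{KL}^\gamma$ and $D_r^\gamma$ between Borel probability measures, with dimension-independent sample complexities.

**Removing the regularization.** These results do not say how $\mathrm{KL}^\gamma(\rho_1\|\rho_2)$ is related to the KL divergence between $\rho_1$ and $\rho_2$ themselves. For equivalent Gaussian measures, the regularized divergence tends to the exact Gaussian one (Minh, 2021). With a universal kernel, however, distinct non-atomic measures have mutually singular Gaussian embeddings (Santoro, Waghmare and Panaretos, 2025), and the regularized divergence tends to infinity (Santoro and Panaretos, 2025). We show that, for a suitable kernel, the coefficient of this blow-up is $\mathrm{KL}(\rho_1\|\rho_2)$.

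**Contributions of this work.**

1. For an explicit mixture of Gaussian kernels, we prove
$$2\gamma\log\tfrac1\gamma\,\big(\log\log\tfrac1\gamma\big)^2\;\mathrm{KL}^\gamma(\rho_1\|\rho_2)\longrightarrow \mathrm{KL}(\rho_1\|\rho_2)$$
on rectifiable supports of any dimension, with no smoothness of the densities (Theorem 3). We also identify the Rényi limits.
2. We treat the logarithmic kernel, whose covariance operators are Hilbert–Schmidt but not trace class. This case needs the Hilbert–Carleman formulation used by Minh (2022).
3. We extend the limit, in averaged form, to measures with no geometric regularity (Theorem 4). We construct kernels with the unaveraged limit on general metric spaces (Theorem 5).
4. We find the sharp condition for consistency of the empirical divergence (Theorem 6).
5. We show that averaging cannot be dropped from Theorem 4, and that slow eigenvalue decay is necessary at the natural normalization (Section 6).

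**Other prior and related work.** Bach (2023) studies the von Neumann relative entropy of RKHS covariance operators, which is an integral of Log-Det divergences over all $\gamma$. It approaches the KL divergence for regular densities as the bandwidth shrinks. Lemma 12 is a second-order version of that idea, although our kernel stays fixed. Bach (2026) estimates $f$-divergences by a different spectral formula.

For Sobolev kernels, Pauwels, Bach and Vert (2018) show that leverage scores follow a power of the density, whereas the KL divergence requires a logarithm. Our localization argument follows the method of Widom (1963). Eigenvalue bounds at the critical order go back to Solomyak (1994), and Lemma 11 is of that type. Weyl laws of logarithmic type are known on Lipschitz surfaces (Rozenblum, 2022) and for Liouville measures (Berestycki and Wong, 2023). Those works do not consider divergences.

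## 2 Regularized divergences in the RKHS setting

Let $K$ be a bounded, continuous, positive definite kernel on a complete separable metric space $\mathcal X$, with RKHS $\mathcal H_K$. For a Borel probability measure $\rho$, put
$$\mu_\rho=\int K_x\,d\rho,\qquad L_\rho=\int K_x\otimes K_x\,d\rho,\qquad C_\rho=L_\rho-\mu_\rho\otimes\mu_\rho .$$
The formula for $L_\rho$ is also used for finite signed measures. A subscript $i$ stands for $\rho_i$, and $\gamma$ stands for $\gamma I$ in operator sums.

Let $A,B$ be positive and invertible, with $A-B$ Hilbert–Schmidt. Let $e^{x_j}$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$. For $0<r\le1$, the Alpha Log-Det divergence is $d^{2r-1}_{\rm logdet}(A,B)=\sum_j\psi_r(x_j)$, where
$$\psi_r(x)=\frac{\log((1-r)e^x+r)-(1-r)x}{r(1-r)},\qquad \psi_1(x)=e^x-1-x .$$
The regularized Rényi divergence of Minh (2022) between $\mathcal N(\mu_1,C_1)$ and $\mathcal N(\mu_2,C_2)$ is
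$$D_r^\gamma(\rho_1\|\rho_2)=\tfrac12q+\tfrac12d^{2r-1}_{\rm logdet}(C_1+\gamma,C_2+\gamma),$$
where $q=\|((1-r)C_1+rC_2+\gamma)^{-1/2}(\mu_1-\mu_2)\|^2$. We set $\mathrm{KL}^\gamma=D_1^\gamma$, and write
$$\Delta_r^\gamma(\rho_1\|\rho_2)=d^{2r-1}_{\rm logdet}(L_1+\gamma,L_2+\gamma)$$
for the uncentered divergence.

**Hilbert–Schmidt setting.** Let $T_\rho$ be the integral operator of $K$ on $L^2(\rho)$, and take $\rho=\rho_1+\rho_2$. Apart from a common null space, polar decomposition identifies $(L_1,L_2)$ with the pair $T_\rho^{1/2}\frac{d\rho_i}{d\rho}T_\rho^{1/2}$, $i=1,2$. For an unbounded kernel in $L^2(\rho\otimes\rho)$, we take this pair as the definition of $(L_1,L_2)$, and hence of $\Delta_r^\gamma$.

**Exact divergences.** Put $\rho_{(t)}=t\rho_1+(1-t)\rho_2$. The skewed Jensen–Shannon divergences are
$$\mathrm{JS}_r(\rho_1\|\rho_2)=\frac{\mathrm{KL}(\rho_1\|\rho_{(1-r)})}{r}+\frac{\mathrm{KL}(\rho_2\|\rho_{(1-r)})}{1-r},\qquad \mathrm{JS}_1=\mathrm{KL}.$$
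Write $L^{1+}=\bigcup_{s>1}L^s$. We call $(r,\rho_1,\rho_2)$ *admissible* in each of the following cases:

- $0<r<1$, and $\rho_1,\rho_2$ are not mutually singular;
- $r=1$, $\rho_1\ll\rho_2$, and $d\rho_1/d\rho_2\in L^{1+}(\rho_2)$;
- $r=1$, and $\mathrm{KL}(\rho_1\|\rho_2)=\infty$.

## 3 Critical kernels and the Fisher–Rao metric

Let $\varphi_\gamma(x)=x/(x+\gamma)$ and $P=\varphi_\gamma(T_\rho)$. For a bounded real function $g$, acting by multiplication, define
$$\mathcal I_\rho^\gamma(g)=\operatorname{tr}(PgPg),\qquad N_\rho(\gamma)=\operatorname{tr}P^2 .$$
The form $\mathcal I^\gamma_\rho$ is the pullback of the affine-invariant metric under $\rho\mapsto L_\rho+\gamma$. Its classical counterpart is the Fisher–Rao metric $\int g^2d\rho$.

**Proposition 1.** *Let $g_t=d(\rho_1-\rho_2)/d\rho_{(t)}$, which is bounded for $0<t<1$. Let $\omega_r(t)=\min\{\frac{1-t}r,\frac t{1-r}\}$ and $\omega_1(t)=1-t$. Then*
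$$\Delta_r^\gamma=\int_0^1\omega_r(t)\,\mathcal I^\gamma_{\rho_{(t)}}(g_t)\,dt,\qquad \mathrm{JS}_r=\int_0^1\omega_r(t)\int g_t^2\,d\rho_{(t)}\,dt .$$
*Neither $\mathcal I_\rho^\gamma(g)$ nor $\Delta_r^\gamma$ decreases when a positive definite kernel is added to $K$.*

**Two critical kernels.** On $\mathbb R^d$, let $G_u(x,y)=\exp(-e^{2u}|x-y|^2)$ and
$$K(x,y)=\int_0^\infty G_u(x,y)\,w(u)\,du .$$
We use two weights, each with an index $\beta$:
$$K_*:\ \ w(u)=\frac1{(u+e)\log^2(u+e)},\ \ \beta=1;\qquad\qquad K_{\log}:\ \ w(u)=1,\ \ \beta=0 .$$
The kernel $K_*$ is continuous and characteristic, and $K_*(x,x)=1$. The kernel $K_{\log}$ behaves like $-\log|x-y|$ near the diagonal. Throughout,
$$\ell=\log^+(1/\gamma),\qquad a(\gamma)=w(\ell)/\gamma,\qquad W(u)=1/\log(u+e).$$
For $K_*$ we have $W(u)=\int_u^\infty w$, and $\int_0^\gamma a(z)\,dz=W(\ell)$ when $\gamma\le1$.

**Assumption A.** The reference measure is $\sigma=\sum_{k=1}^d\sigma_k$, where $\sigma_k$ is $k$-dimensional Hausdorff measure on $E_k\subset\mathbb R^d$. Each $E_k$ is a finite, possibly empty, union of bi-Lipschitz images of compact subsets of $\mathbb R^k$.

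This covers Lebesgue measure on any compact set, compact $C^1$ submanifolds, and intersecting unions of these. Let $k(x)=\min\{k:x\in E_k\}$. Let $\mathcal P(\sigma)$ be the set of probability measures with density in $L^{1+}(\sigma)$.

**Theorem 2 (Convergence to the Fisher–Rao metric).** *Assume A. For either kernel, every $\rho\in\mathcal P(\sigma)$ and every bounded measurable $g$,*
$$\lim_{\gamma\to0}\frac{\mathcal I_\rho^\gamma(g)}{a(\gamma)}=\int k(x)^{\beta-1}g(x)^2\,d\rho(x).$$

In dimension $k$, the parameter $\gamma$ selects the scales $u\approx\ell/k$. These contribute the factor $w(\ell/k)/k$. For $K_*$ this factor is asymptotic to $w(\ell)$ for every $k$, so the dimension disappears from the limit.

## 4 Exact divergences as limits of regularized divergences

**Theorem 3 (Recovery of the exact divergences).** *Assume A. Let $\rho_1,\rho_2\in\mathcal P(\sigma)$, and let $(r,\rho_1,\rho_2)$ be admissible.*

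*(a) For $K_*$,*
$$\lim_{\gamma\to0}\frac{2D_r^\gamma(\rho_1\|\rho_2)}{a(\gamma)}=\mathrm{JS}_r(\rho_1\|\rho_2).$$
*In particular, $2\,\mathrm{KL}^\gamma(\rho_1\|\rho_2)/a(\gamma)\to\mathrm{KL}(\rho_1\|\rho_2)$.*

*(b) For $K_{\log}$ and $\sigma=\sigma_k$, we have $\gamma\,\Delta_r^\gamma(\rho_1\|\rho_2)\to\mathrm{JS}_r(\rho_1\|\rho_2)/k$.*

The next result needs no reference measure. We say that $\rho$ has *exact dimension* $D$ if $\log\rho(B(x,h))/\log h\to D$ as $h\to0$, for $\rho$-almost every $x$.

**Theorem 4 (General Borel measures).** *Let $\rho_1,\rho_2$ be Borel probability measures on $\mathbb R^d$, with $(r,\rho_1,\rho_2)$ admissible.*

*(a) Suppose that both measures integrate $\log(1+|x|)$ and vanish on Borel sets of Hausdorff dimension zero. Then, for $K_*$,*
$$\lim_{\gamma\to0}\ 2\log\log\tfrac1\gamma\int_0^\gamma D_r^z(\rho_1\|\rho_2)\,dz=\mathrm{JS}_r(\rho_1\|\rho_2).$$

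*(b) Suppose that both measures have exact dimension $D$ and satisfy $\rho_i(B(x,h))\le ch^\delta$ for some $c,\delta>0$ and all $x,h$. If $r=1$, suppose also that $d\rho_1/d\rho_2$ exists and is bounded. Then, for $K_{\log}$,*
$$\lim_{\gamma\to0}\frac1{\log(1/\gamma)}\int_\gamma^\infty\Delta_r^z(\rho_1\|\rho_2)\,dz=\frac{\mathrm{JS}_r(\rho_1\|\rho_2)}D .$$

**Theorem 5 (General metric spaces).** *Let $\sigma$ be a non-atomic Borel probability measure on a complete separable metric space. There is a bounded, continuous, characteristic kernel for which the conclusion of Theorem 3(a) holds, with the same $a(\gamma)$, for all admissible triples with $\rho_1,\rho_2\in\mathcal P(\sigma)$.*

For example, $\sigma$ may be the law of a non-degenerate Gaussian process with square integrable paths.

## 5 Estimation of the exact divergences from finite samples

Let $\hat\rho_i$ be the empirical measure of $m$ independent observations from $\rho_i$, the two samples being independent. Minh (2022) expresses $D_r^\gamma(\hat\rho_1\|\hat\rho_2)$ through Gram matrices.

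**Theorem 6 (Sharp consistency threshold).** *Take $K_*$, assume A, and let $\rho_1,\rho_2\in\mathcal P(\sigma)$ with $(r,\rho_1,\rho_2)$ admissible. If $r=1$, suppose that $d\rho_1/d\rho_2$ exists and is bounded. Let $\gamma=\gamma_m\to0$.*

*(a) If $m\gamma/\log m\to\infty$, then $2D_r^\gamma(\hat\rho_1\|\hat\rho_2)/a(\gamma)\to\mathrm{JS}_r(\rho_1\|\rho_2)$ in probability.*

*(b) Otherwise, this convergence fails for $r=1$ whenever $\rho_1=\rho_2$.*

Thus the choice $\gamma=(\log m)^2/m$ gives a consistent estimator of the exact KL divergence. It uses no bandwidth and no knowledge of the support or its dimension. For comparison, the error bound of Minh (2022) has order $\gamma^{-6}m^{-1/2}$, so using it here would require $m\gg\gamma^{-10}$.

## 6 Necessity of the assumptions

Atoms must be excluded, since $\mathrm{KL}^\gamma$ stays bounded for measures with a common finite support. The kernel is also constrained.

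**Proposition 7.** *Let $K$ be any bounded continuous kernel and $\sigma$ a non-atomic probability measure. Suppose that $b(\gamma)\to\infty$ and that $2\,\mathrm{KL}^\gamma(p\sigma\|\sigma)/b(\gamma)\to\mathrm{KL}(p\sigma\|\sigma)$ for all densities $p$ bounded above and away from zero. Then $b(\gamma)=o(\operatorname{tr}\varphi_\gamma(T_\sigma))$.*

*If also $N_\sigma(\gamma)=O(b(\gamma))$, as in Theorem 2, then the eigenvalues of $T_\sigma$ satisfy $\sum_j\lambda_j^s=\infty$ for every $s<1$.*

**Proposition 8.** *There are measures on $[0,1]$ satisfying the hypotheses of Theorem 4(a), with $\frac12\le d\rho_1/d\rho_2\le\frac32$, such that $\limsup_{\gamma\to0}\mathrm{KL}^\gamma/a(\gamma)=\infty$ for $K_*$.*

## 7 Conclusion and future work

For a critical kernel, the regularized KL divergence between Gaussian embeddings recovers the KL divergence between the original measures. This holds both for the population and for samples.

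Two questions remain. We have not obtained rates, and for $K_*$ the iterated logarithms suggest slow convergence. Also, when the KL divergence is finite but $d\rho_1/d\rho_2\notin L^{1+}(\rho_2)$, our proofs give only the lower bound for the limit.

## Appendix A. Proofs of main results

The notation $\lesssim$ hides constants independent of $\gamma$. Function spaces are complexified when needed.

### A.1 Proofs for the representation and basic estimates

For a positive measure $\nu$, we have $L_\nu=\iota^*\iota$ and $T_\nu=\iota\iota^*$. Here $\iota$ is the restriction map $\mathcal H_K\to L^2(\nu)$. In the Hilbert–Schmidt setting, with $\nu$ bounded by a multiple of $\rho$, it is $T_\rho^{1/2}$ followed by restriction.

**Proof of Proposition 1.** For $F\in C^2[0,1]$ and $r<1$,
$$\int_0^1\omega_rF''=\frac{(1-r)F(1)+rF(0)-F(1-r)}{r(1-r)} .$$
For $r=1$ the integral equals $F(1)-F(0)-F'(0)$.

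Take $F(t)=-\log\det_2(I+t\Lambda)$, where $\Lambda=(L_2+\gamma)^{-1/2}(L_1-L_2)(L_2+\gamma)^{-1/2}$. Then the integral is $\Delta_r^\gamma$, and
$$F''(t)=\operatorname{tr}\big[((L_{\rho_{(t)}}+\gamma)^{-1}(L_1-L_2))^2\big].$$
For $\nu=\rho_{(t)}$ we have $L_1-L_2=\iota^*g_t\iota$ and $\iota(\iota^*\iota+\gamma)^{-1}\iota^*=P$. This gives the first identity.

For the second, apply the same formula pointwise to $p_t\log p_t$, where $p_t$ is the density of $\rho_{(t)}$, and use Tonelli's theorem. Points where a density vanishes are covered by direct integration.

Finally, $\varphi_\gamma$ is operator monotone, and $\operatorname{tr}(AgBg)$ is increasing in $A,B\ge0$. ∎

The quantity $\mathcal I(g)^{1/2}=\|P^{1/2}gP^{1/2}\|_{\rm HS}$ is a seminorm in $g$, and $\mathcal I(g)\le\operatorname{tr}(g^2P^2)$. Replacing $P$ by $P'$ changes $\mathcal I(g)$ by at most
$$\|g\|_\infty^2\,(\|P\|_{\rm HS}+\|P'\|_{\rm HS})\,\|P-P'\|_{\rm HS}.\tag{1}$$
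For a compact operator $A$ with singular values $s_j$, define $|A|_\gamma^2=\sum_j\min(1,s_j^2/\gamma^2)$.

**Lemma 9.**

*(a) $|\cdot|_\gamma$ is subadditive and does not increase under multiplication by contractions. Moreover, $|A|_\gamma^2\le\min(\|A\|_{\rm HS}^2/\gamma^2,\|A\|_{\rm tr}/\gamma)$ and $\int_0^\infty|A|_z^2dz=2\|A\|_{\rm tr}$.*

*(b) Let $A\ge0$ and let $\Pi$ be an orthogonal projection. Both $|A|_\gamma^2$ and $\operatorname{tr}\varphi_\gamma(A)$ are at most $\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)A)/\gamma$.*

*(c) If $A,B\ge0$ and $A-B$ is compact, then $\|\varphi_\gamma(A)-\varphi_\gamma(B)\|_{\rm HS}\le|A-B|_\gamma$.*

*(d) $|T_\nu|_\gamma$ is increasing and countably subadditive in $\nu$, and $|T_{b\nu}|_\gamma=|T_\nu|_{\gamma/b}$. If $\nu\le\rho$ and $|g|\rho\le c\nu$, then $\mathcal I_\rho^\gamma(g)\le c^2N_\nu(\gamma)\le c^2|T_\nu|_\gamma^2$.*

**Proof.** Subadditivity follows from $|A|_\gamma^2=\min_R\{\operatorname{rank}R+\|A-R\|_{\rm HS}^2/\gamma^2\}$. The rest of (a) is immediate, and (b) is Ky Fan's principle.

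In (c), the difference has norm at most one and equals $\gamma(B+\gamma)^{-1}(A-B)(A+\gamma)^{-1}$. Its singular values are therefore at most $\min(1,s_j(A-B)/\gamma)$.

For (d), note that $|T_\nu|_\gamma=|L_\nu|_\gamma$ and that $L_\nu$ is linear in $\nu$. Let $Y$ and $Z$ be $L_{g\rho}$ and $L_\nu$ multiplied on both sides by $(L_\rho+\gamma)^{-1/2}$. Then $-cZ\le Y\le cZ$, so $\mathcal I(g)=\operatorname{tr}Y^2\le c^2\operatorname{tr}Z^2$. The nonzero eigenvalues of $Z$ are those of $L_\nu^{1/2}(L_\rho+\gamma)^{-1}L_\nu^{1/2}\le\varphi_\gamma(L_\nu)$. ∎

For an interval $S$, let $T_\nu^S$ have kernel $\int_SG_uw(u)\,du$. Let $\Pi$ average over the cells of a partition with diameters at most $h$. Since $1-G_u\le\min(1,e^{2u}h^2)$ within each cell,
$$\operatorname{tr}((I-\Pi)T_\nu^S)\le\nu(\mathbb R^d)\int_S\min(1,e^{2u}h^2)\,w(u)\,du.\tag{2}$$

Suppose that $\nu(B(x,h))\le ch^k$ for all $x\in A$ and $h>0$. Then $\int G_u(x,y)^2d\nu(y)\lesssim ce^{-ku}$ on $A$. By Minkowski's inequality, for $S\subset[U,\infty)$,
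$$\|1_AT_\nu^S\|_{\rm HS}^2\lesssim c\,\nu(A)\,e^{-kU}w(U)^2.\tag{3}$$

For a probability measure $\nu$, factoring through $(T_\nu^S)^{1/2}$ gives
$$\|1_AT_\nu^S\|_{\rm tr}\le\nu(A)^{1/2}\textstyle\int_Sw.\tag{4}$$

Both weights satisfy $w(u)\le(1+|u-v|)^3w(v)$. Hence
$$a(\gamma/b)\le b\,(1+|\log b|)^3a(\gamma)\qquad(b,\gamma>0).\tag{5}$$

To handle the means we use the embedding of Calvo and Oller (1990). Let $M_\rho$ be the operator on $\mathbb R\oplus\mathcal H_K$ with quadratic form
$$M_\rho[c,h]=\int(c+h)^2d\rho+\gamma\|h\|^2,$$
and put $\tilde\Delta_r=d^{2r-1}_{\rm logdet}(M_1,M_2)$.

**Lemma 10.** *Let $K(x,x)\le\kappa^2$. Then $2\,\mathrm{KL}^\gamma=\tilde\Delta_1\ge\Delta_1^\gamma$, and $0\le2D_r^\gamma-\tilde\Delta_r\le q$ for $r<1$.*

*For an admissible triple with $\mathrm{JS}_r<\infty$, we have $2D_r^\gamma-\Delta_r^\gamma=O(\gamma^{\eta-1})$ for some $\eta>0$. The difference is $O(1)$ if $r=1$ and the density ratio is bounded above and away from zero.*

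**Proof.** The two Schur complements of $M_\rho$ are $C_\rho+\gamma$ and
$$s_\rho=\min_hM_\rho[1,h]\in[\gamma/(\kappa^2+\gamma),1].$$
Block inversion with the first gives $2\,\mathrm{KL}^\gamma=\tilde\Delta_1$. For $r<1$, we have $C_{\rho_{(1-r)}}=(1-r)C_1+rC_2+r(1-r)(\mu_1-\mu_2)^{\otimes2}$. Therefore
$$2D_r^\gamma-\tilde\Delta_r=q-\frac{\log(1+r(1-r)q)}{r(1-r)}\in[0,q].$$
The second complement gives $\tilde\Delta_r-\Delta_r^\gamma=O(1+\ell)$.

Let $\rho_1\wedge\rho_2=\theta\pi$, with $\theta>0$ and $\pi$ a probability measure. Then $|\int h\,d\rho_i-\int h\,d\pi|^2\le\operatorname{Var}_{\rho_i}(h)/\theta$. Hence $q\le1/(r(1-r)\theta)$, which settles $r<1$.

For $r=1$, let $e=(1,h)$ attain $s_2$. Then $M_2^{-1}=0\oplus(L_2+\gamma)^{-1}+e\otimes e/s_2$, so
$$\tilde\Delta_1-\Delta_1^\gamma=M_1[e]/s_2-1-\log(s_1/s_2).$$
This is nonnegative because $M_1[e]\ge s_1$. It is bounded when $M_1$ and $M_2$ are uniformly comparable.

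In general, $(c+h(x))^2\le(1+4\kappa^2/\gamma)M_2[c,h]$ for every $x$. With $f=d\rho_1/d\rho_2$ and $\gamma\le1$, this gives
$$M_1[e]/s_2\le\gamma^{-1/2}+(1+4\kappa^2/\gamma)\,\rho_1(f>\gamma^{-1/2}).$$
Markov's inequality finishes the proof. ∎

### A.2 Proofs for the rectifiable setting

**Lemma 11.** *Assume A, and let $\rho\in\mathcal P(\sigma)$ and $0<\eta<1$. Uniformly in Borel sets $A$ and in $\gamma>0$,*
$$|T_{1_A\rho}|_\gamma^2\lesssim\rho(A)^{1-\eta}a(\gamma).$$

**Proof.** First let $\nu\le\sigma_k$ have mass $\alpha\in(0,1]$. Write $a=a(\gamma)$, and put
$$u_1=k^{-1}\log^+a,\qquad u_0=k^{-1}\log^+(\alpha a).$$
Then $w(u_1)\lesssim w(\ell)$ and $0\le u_1-u_0\le\log(1/\alpha)$. By (3), $|T_\nu^{[u_1,\infty)}|_\gamma^2\lesssim\alpha a$.

If $u_0>0$, partition $E_k$ into $\lesssim e^{ku_0}=\alpha a$ cells of diameter at most $e^{-u_0}$. If $u_0=0$, take $\Pi=0$. Lemma 9(b) and (2) give $|T_\nu^{[0,u_1]}|_\gamma^2\lesssim\alpha(1+u_1-u_0)^4a$. Thus
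$$|T_\nu|_\gamma^2\lesssim\alpha\,(1+\log(1/\alpha))^4a(\gamma).\tag{6}$$

Now let $\rho=p\sigma$ with $p\in L^{1+\varepsilon}$. Split $1_Ap\sigma_k$ into $\nu_0$ on $\{p\le1\}$ and $\nu_j$ on $\{2^{j-1}<p\le2^j\}$. The masses satisfy $\alpha_j\le\rho(A)$ and $\alpha_j\lesssim2^{-\varepsilon j}$. Apply (6) to $2^{-j}\nu_j$ at the parameter $2^{-j}\gamma$, and use (5):
$$|T_{\nu_j}|_\gamma^2\lesssim\alpha_j\,(1+j+\log(1/\alpha_j))^7a\lesssim\rho(A)^{1-\eta}2^{-\varepsilon\eta j/2}a .$$
Sum the square roots over $j$ and $k$. ∎

**Proof of Theorem 2.** Write $T=T_\rho$ and $a=a(\gamma)$, and fix $\varepsilon>0$. Up to a null set, a $k$-rectifiable set is a countable disjoint union of $(1+\varepsilon)$-bi-Lipschitz images of compact subsets of $\mathbb R^k$ (Federer, 1969, 3.2.18). By subdivision and inner regularity, there are finitely many disjoint compact sets $F_i$ of positive mass with these properties:

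- their union $F$ has complement $A$ with $\rho(A)\le\varepsilon$;
- $k(x)=k_i$ on $F_i$, and $F_i$ is a $(1+\varepsilon)$-bi-Lipschitz image of a compact set $Q_i\subset\mathbb R^{k_i}$;
- the pullback of $\rho$ to $Q_i$ has density $p_i(1+O(\varepsilon))$, for a constant $p_i>0$;
- $g$ oscillates by at most $\varepsilon$ on $F_i$.

*(i) Localization.* The factorization $1_AT=(1_AT^{1/2})T^{1/2}$ gives
$$s_{2j-1}(1_AT)\le\max\{\varepsilon^{-1/2}\lambda_j(T_{1_A\rho}),\ \varepsilon^{1/2}\lambda_j(T)\}.$$
By Lemma 11 and (5), $|T-1_FT1_F|_\gamma^2\lesssim\varepsilon^{1/4}a$.

For $i\ne j$, the sets $F_i$ and $F_j$ are a positive distance apart. So the kernel of $T^{[\sqrt\ell,\infty)}$ is $o(\gamma)$ on $F_i\times F_j$. Using cells of diameter $\gamma^{1/(2d)}$ in (2), we also have
$$|T^{[0,\sqrt\ell]}|_\gamma^2\lesssim\gamma^{-1/2}+e^{2\sqrt\ell}\gamma^{1/d-1}=o(a).$$
Hence $|1_{F_i}T1_{F_j}|_\gamma^2=o(a)$. Choose $x_i\in F_i$. Lemma 9(c) and (1) now give
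$$\mathcal I_\rho^\gamma(g)=\sum_ig(x_i)^2N_{1_{F_i}\rho}(\gamma)+\big(O(\varepsilon^{1/8})+o(1)\big)a.\tag{7}$$

*(ii) One piece.* Write $k=k_i$, $Q=Q_i$ and $\nu=1_{F_i}\rho$. Define $h=e^{-u_*}$ by $h^{-k}=p_ia$. Since $u_*\sim\ell/k$, we have $w(u_*+v)/w(\ell)\to k^\beta$ uniformly for bounded $v$.

Fix $R\ge1$ and let $S=[u_*-R,u_*+R]$. For small $\gamma$, the set $F_i$ is covered by $\lesssim|Q|h^{-k}e^{-kR/2}$ cells of diameter $he^{R/2}$. Apply (2) to the scales below $S$ and (3) to those above it. With a constant independent of the piece,
$$|T_\nu-T_\nu^S|_\gamma^2\lesssim e^{-R/2}\rho(F_i)\,a .$$

Transport $\gamma^{-1}T_\nu^S$ unitarily to $L^2(Q)$, and let $V$ be convolution on $\mathbb R^k$ with
$$V(z)=k^\beta h^{-k}\int_{-R}^R\exp(-e^{2v}|z|^2/h^2)\,dv .$$
The two kernels differ by at most $c_R(\varepsilon+o(1))\,h^{-k}\exp(-|x-y|^2/(c_Rh^2))$. The squared Hilbert–Schmidt norm of the difference is therefore at most $c_R'(\varepsilon+o(1))^2\rho(F_i)a$.

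Translation is continuous in $L^1$, so
$$\|1_QV1_{Q^c}\|_{\rm HS}^2=\int V(z)^2\,|Q\setminus(Q+z)|\,dz=o(h^{-k}).$$
Apply Lemma 9(c) to $V$ and its block diagonal part. Then use the same continuity for the convolution kernel of $\varphi_1(V)$. By Plancherel's theorem,
$$\|\varphi_1(1_QV1_Q)\|_{\rm HS}^2\sim\|1_Q\varphi_1(V)1_Q\|_{\rm HS}^2\sim\frac{|Q|h^{-k}}{(2\pi)^k}\int\varphi_1(k^\beta s_R(\xi))^2d\xi,$$
where
$$s_R(\xi)=\pi^{k/2}\int_{-R}^Re^{-kv}\exp(-e^{-2v}|\xi|^2/4)\,dv .$$
As $R\to\infty$, $s_R(\xi)$ increases to $c_k|\xi|^{-k}$, with $c_k=(2\pi)^k/|\mathbb S^{k-1}|$. Moreover,
$$\frac1{(2\pi)^k}\int\varphi_1(k^\beta c_k|\xi|^{-k})^2d\xi=\frac1{c_k}\int_0^\infty\frac{y^{k-1}\,dy}{(1+y^k/(k^\beta c_k))^2}=k^{\beta-1}.$$
Since $|Q|h^{-k}=(1+O(\varepsilon))\rho(F_i)a$, we conclude that
$$\limsup_{\gamma\to0}\Big|\frac{N_\nu(\gamma)}{\rho(F_i)\,a}-k^{\beta-1}\Big|\le\delta_R+c_R''\varepsilon .$$
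Here $\delta_R\to0$, and neither constant depends on the piece. Insert this in (7), let $\varepsilon\to0$, and then let $R\to\infty$. ∎

**Proof of Theorem 3.** By Lemma 10 it suffices to treat $\Delta_r^\gamma$. By Theorem 2, the integrand in Proposition 1, divided by $a$, converges for each $t\in(0,1)$. Fatou's lemma gives the lower bound and settles the case $\mathrm{KL}=\infty$. It remains to dominate the integrand.

By Lemma 9(d),
$$\mathcal I^\gamma_{\rho_{(t)}}(g_t)\le2t^{-2}N_{t\rho_1}(\gamma)+2(1-t)^{-2}N_{(1-t)\rho_2}(\gamma).\tag{8}$$
By Lemma 11 and (5), this is $\lesssim(t(1-t))^{-3/2}a$. That bound is integrable against $\omega_r$ when $r<1$, and on $[\frac12,1)$ when $r=1$.

Now let $r=1$, $t\le\frac12$ and $f=d\rho_1/d\rho_2\in L^{1+\varepsilon}(\rho_2)$. Put $A_0=\{f\le1\}$, $A_j=\{2^{j-1}<f\le2^j\}$ and $b_j=1+t2^j$. On $A_j$ we have $|g_t|\le4\cdot2^j/b_j$ and $\rho_{(t)}\le b_j\rho_2$. Lemma 9(d), Lemma 11 and (5) give
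$$\Big(\frac{\mathcal I^\gamma_{\rho_{(t)}}(g_t)}a\Big)^{1/2}\lesssim\sum_j2^j\Big(\frac{\rho_2(A_j)}{b_j}\Big)^{(1-\eta)/2}\lesssim t^{-(1-\eta)/2}\sum_j2^{j[1-(1-\eta)(1+\varepsilon/2)]}.$$
For small $\eta$ the series converges, and $t^{\eta-1}$ is integrable. ∎

### A.3 Proofs for general measures and spaces

**Lemma 12.** *Let $\rho$ be any probability measure on $\mathbb R^d$. Let the interval $S$ vary so that $b=\int_Sw<\infty$ and $b^{-1}\int_Se^{-u}w(u)\,du\to0$. Put $P_z=\varphi_z(T_\rho^S)$. Then, for bounded $g$,*
$$\frac1b\int_0^\infty\operatorname{tr}(P_zgP_z\bar g)\,dz\to\int|g|^2d\rho .$$

**Proof.** Write $T=T_\rho^S$, and let $\mathcal R(g)$ be the right side minus the left side. We have $\int_0^\infty P_z^2dz=T$, and the kernel of $T$ equals $b$ on the diagonal. So $\mathcal R$ is a Hermitian form with $0\le\mathcal R(g)\le\|g\|^2_{L^2(\rho)}$. By density, it suffices to consider $g(x)=e^{i\langle\xi,x\rangle}$.

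With $T'=gT\bar g$,
$$2b\,\mathcal R(g)=\int_0^\infty\|\varphi_z(T)-\varphi_z(T')\|_{\rm HS}^2\,dz .$$
For $x\ge y\ge0$ and $x>0$,
$$\int_0^\infty(\varphi_z(x)-\varphi_z(y))^2dz\le\frac{(x-y)^2}x\le4(\sqrt x-\sqrt y)^2 .$$
Expanding in eigenbases of $T$ and $T'$ gives
$$b\,\mathcal R(g)\le2\|T^{1/2}-T'^{1/2}\|_{\rm HS}^2\le2\|T-T'\|_{\rm tr}.$$
The last step is the inequality of Powers and Størmer (1970).

The operator of $G_u$ is the average of the rank-one projections onto $e^{i\langle\zeta,\cdot\rangle}$, with $\zeta\sim\mathcal N(0,2e^{2u}I)$. Conjugation by $g$ shifts this Gaussian by $\xi$, which changes its density by at most $|\xi|e^{-u}$ in $L^1$. Hence $\|T-T'\|_{\rm tr}\le|\xi|\int_Se^{-u}w=o(b)$. ∎

**Lemma 13.** *Take $K_*$, and let $\rho$ integrate $\log(1+|x|)$. Put $v_\rho(x)=\gamma\langle K_x,(L_\rho+\gamma)^{-1}K_x\rangle$. As $\gamma\to0$,*
$$\int v_\rho\,d\rho\le(1+o(1))W(\ell),\qquad \|v_\rho\|_{L^s(\rho)}\lesssim W(\ell)\quad(s<\infty).$$

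**Proof.** Partition $\mathbb R^d$ into cubes of side $\gamma^{1/(4d)}$. Splitting the scales at $\ell/(8d)$ shows that $1-K_*(x,y)\le(1+o(1))W(\ell)$ within each cube.

The ball of radius $\gamma^{-1/(4d)}$ meets $O(\gamma^{-1/2})$ cubes, and its complement has mass $O(1/\ell)$. Since $\int v_\rho\,d\rho=\gamma\operatorname{tr}\varphi_\gamma(T_\rho)$, Lemma 9(b) gives the first bound.

For the second, use
$$v_\rho(x)=\min_{h\in L^2(\rho)}\ \|K_x-\iota^*h\|^2+\gamma\|h\|^2 .$$
Taking $h=0$ gives $v_\rho\le1$. Taking $h=1_Q/\rho(Q)$, where $Q$ is the cube containing $x$, gives $v_\rho(x)\le3W(\ell)+\gamma/\rho(Q)$ for small $\gamma$. The cubes of mass below $\gamma^{3/4}$ have total mass $O(1/\ell)$, which is $o(W(\ell)^s)$. ∎

**Proof of Theorem 4(a).** Let $\rho$ satisfy the hypotheses and let $|g|\le1$. Put $\bar{\mathcal I}_\rho(g)=\int_0^\gamma\mathcal I_\rho^z(g)\,dz$. We first show that
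$$\bar{\mathcal I}_\rho(g)/W(\ell)\to\int g^2d\rho.\tag{9}$$

*Lower bound.* The points of lower local dimension zero form a set of Hausdorff dimension zero (Falconer, 1997, Proposition 2.3). Hence the mass of
$$A=\{x:\rho(B(x,h))\le h^\delta\text{ for all }h<\delta\}$$
tends to one as $\delta\to0$.

Take $S=[U,\infty)$ with $U=\ell\log\ell$, so that $W(U)\sim W(\ell)$. By Lemma 9(a), (3) and (4),
$$\int_\gamma^\infty|T_\rho^S|_z^2dz\le O(e^{-\delta U}/\gamma)+4\rho(A^c)^{1/2}W(U).$$
Since $\delta$ is arbitrary, this is $o(W(\ell))$. Lemma 12 and monotonicity in the kernel give the lower bound in (9).

*Upper bound.* Since $\int_0^\gamma\varphi_z^2\,dz=\gamma\varphi_\gamma$,
$$\bar{\mathcal I}_\rho(g)\le\int g^2v_\rho\,d\rho.\tag{10}$$
Lemma 13 then gives $\bar{\mathcal I}_\rho(g)+\bar{\mathcal I}_\rho(\sqrt{1-g^2})\le(1+o(1))W(\ell)$. The lower bound for the second term proves (9).

*Passage to divergences.* The error in Lemma 10 integrates to $o(W(\ell))$. By Proposition 1, (9) and Fatou's lemma, it remains to control $t$ near $0$ and $1$.

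We have $\int_0^\gamma N_{t\rho}=t\int_0^{\gamma/t}N_\rho$. This is at most $t$ in all cases, and it is $\lesssim tW(\ell)$ when $t\ge\sqrt\gamma$. Hence it is $\lesssim t^{1/2}W(\ell)$ for $0<t\le1$. By (8), this dominates the integrand except near $t=0$ when $r=1$.

In that case, $v_{\rho_{(t)}}\le2v_{\rho_2}$ for $t\le\frac12$. So (10) gives, for $\tau\le\frac12$,
$$\int_0^\tau\bar{\mathcal I}_{\rho_{(t)}}(g_t)\,dt\le2\int F_\tau v_{\rho_2}\,d\rho_2,\qquad F_\tau=(f-1)\log(1+\tau(f-1)).$$
For some $s>1$, $F_\tau\to0$ in $L^s(\rho_2)$ as $\tau\to0$. By Hölder's inequality and Lemma 13, the right side is $\lesssim\|F_\tau\|_sW(\ell)$. ∎

**Proof of Theorem 4(b).** By differentiation of measures, each $\rho=\rho_{(t)}$ has exact dimension $D$. Fix small $\varepsilon>0$ and let $|g|\le1$. Egorov's theorem gives a set $A$ with $\rho(A^c)\le\varepsilon$ such that $h^{D+\varepsilon}\le\rho(B(x,h))\le h^{D-\varepsilon}$ for all $x\in A$ and all small $h$.

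Let $U=\ell/(D+2\varepsilon)$. The set $A$ is covered by $O(e^{(D+\varepsilon)U})=o(1/\gamma)$ cells of diameter $e^{-U}$. By Lemma 9(b) and (2),
$$\int_0^\gamma\operatorname{tr}\varphi_z(T_\rho^{[0,U]})^2dz=\gamma\operatorname{tr}\varphi_\gamma(T_\rho^{[0,U]})\le O(1)+\varepsilon U .$$
Apply Lemma 12 and monotonicity, and let $\varepsilon\to0$. This gives
$$\liminf\ \ell^{-1}\int_\gamma^\infty\mathcal I_\rho^z(g)\,dz\ge D^{-1}\int g^2d\rho .$$

Next, let $U'=\ell/(D-\varepsilon)$ and $U''=\max(U',\ell/\delta)$. By (3), both $1_AT_\rho^{[U',U'']}$ and $T_\rho^{[U'',\infty)}$ have squared Hilbert–Schmidt norm $O(\gamma)$. By (4), $\|1_{A^c}T_\rho^{[U',U'']}\|_{\rm tr}\le\sqrt\varepsilon\,U''$. Since $\operatorname{tr}T_\rho^{[0,U']}=U'$, Lemma 9 gives
$$\Big(\int_\gamma^\infty N_\rho\Big)^{1/2}\le\sqrt{U'}+O(1)+(2\sqrt\varepsilon\,U'')^{1/2}.$$
Thus $\int_\gamma^\infty N_\rho\le(1+o(1))\ell/D$. Pairing $g$ with $\sqrt{1-g^2}$, as in (a), turns the lower bound into a limit.

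Finally, $\int_\gamma^\infty N_{t\rho_i}\le t\int_\gamma^\infty N_{\rho_i}\lesssim t\ell$, so (8) dominates the integrand. The exception is $r=1$ and $t\le\frac12$. There $g_t$ is uniformly bounded and $\rho_{(t)}\lesssim\rho_2$, which gives a bound $O(\ell)$. ∎

**Proof of Theorem 5.** Restrict $K_*$ to the unit circle in $\mathbb R^2$, with the uniform measure. It equals $\sum_n\lambda_ne_n\otimes e_n$ in the real Fourier basis, where $|e_n|\le\sqrt2$ and $\sum_n\lambda_n=1$. Let $\Theta$ be an isomorphism, modulo null sets, from $(\mathcal X,\sigma)$ to this probability space. The measurable kernel $K_*(\Theta x,\Theta y)$ satisfies the conclusions of Theorem 2 and Lemma 11.

By the theorems of Lusin and Tietze, there are continuous functions $f_n$ with $|f_n|\le\sqrt2$ and $\sigma(f_n\ne e_n\circ\Theta)\le2^{-n}$. Let $(\chi_n)$ be a measure-determining sequence of continuous functions bounded by one. Define
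$$K=\sum_n\lambda_nf_n\otimes f_n+\sum_n2^{-n}\chi_n\otimes\chi_n .$$
This kernel is bounded and continuous. It is characteristic because its RKHS contains every $\chi_n$.

For $\rho\in\mathcal P(\sigma)$, let $E$ be the difference of the two integral operators on $L^2(\rho)$. By Hölder's inequality, $E$ is a sum of operators of rank at most three whose norms decay exponentially. Hence
$$|1_AE1_A|_\gamma^2\lesssim\min(1+\ell,\ \rho(A)/\gamma)\lesssim\rho(A)^{1-\eta}a(\gamma),$$
and $|E|_\gamma^2=o(a(\gamma))$. So the conclusions of Theorem 2 and Lemma 11 hold for $K$. Apart from boundedness, the proof of Theorem 3(a) used nothing else about the kernel. ∎

### A.4 Proofs for the finite sample setting

**Proof of Theorem 6(a).** Put $\Xi_i=M_i^{-1/2}M_{\hat\rho_i}M_i^{-1/2}-I$. This is the centered empirical mean of $z\otimes z$, where $z=M_i^{-1/2}(1,K_x)$ and $x\sim\rho_i$.

We have $\|z\|^2\le5/\gamma$ and $\|\mathbb E\,z\otimes z\|=1$. For such vectors, the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017) gives
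$$\mathbb P(\|\Xi_i\|>\tfrac12)\lesssim\gamma^{-1}e^{-cm\gamma}\to0 .$$
The block inverse in Lemma 10 gives $\|z\|^2=v_{\rho_i}(x)/\gamma+y(x)$, where $0\le y\le5/\gamma$ and $\mathbb Ey\le1$. By Lemma 13,
$$\mathbb E\|\Xi_i\|_{\rm HS}^2\le\frac{\mathbb E\|z\|^4}m\lesssim\frac{W(\ell)^2}{m\gamma^2}=\frac{\ell+e}{m\gamma}\,a(\gamma)=o(a(\gamma)).\tag{11}$$

Work on the event $\|\Xi_1\|,\|\Xi_2\|\le\frac12$. Join $M_i$ to $M_{\hat\rho_i}$ by a line segment $M_i(\tau)$. Along these segments, $\|M_i^{-1/2}\dot M_iM_i^{-1/2}\|_{\rm HS}\le2\|\Xi_i\|_{\rm HS}$. In these coordinates, the two partial gradients of $\tilde\Delta_r=\sum_j\psi_r(x_j)$ have eigenvalues $\pm\psi_r'(x_j)$. Thus
$$\Big|\frac{d\tilde\Delta_r}{d\tau}\Big|\le2\Big(\sum_j\psi_r'(x_j)^2\Big)^{1/2}\big(\|\Xi_1\|_{\rm HS}+\|\Xi_2\|_{\rm HS}\big).$$
For $r<1$, we have $\psi_r'^2\lesssim\psi_r$ on $\mathbb R$. For $r=1$, this holds on every half-line $(-\infty,c]$, and $e^{x_j}\le3\|d\rho_1/d\rho_2\|_\infty$ along the segments. By (11), sampling therefore changes $\tilde\Delta_r^{1/2}$ by $o_P(a^{1/2})$.

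On the same event, taking Schur complements gives $C_{\hat\rho_i}+\gamma\ge\frac12(C_i+\gamma)$. Also $\|\mu_{\hat\rho_i}-\mu_i\|^2/\gamma=O_P(1/(m\gamma))$. So the empirical value of $q$ is $O_P(1)$ when $r<1$. Lemma 10 and Theorem 3 complete the proof. ∎

**Proof of Theorem 6(b).** Hölder's inequality gives $\rho_1(B(x,h))\lesssim h^\delta$ for some $\delta>0$. So for some $c$, with probability tending to one, the $2m$ observations are at least $m^{-c}$ apart. Keeping only the scales $u\ge2c\log m$, their Gram matrix is then at least $bI$ for large $m$, where $b=W(\log m)/3$.

Compare with the kernel $b\,1_{x=y}$ on the sample, and put $\theta=b/(m\gamma)$. Proposition 1 and Lemma 10 give
$$2\,\mathrm{KL}^\gamma(\hat\rho_1\|\hat\rho_2)\ge\frac{m\theta^2}{1+\theta}=\frac{b^2}{\gamma(m\gamma+b)} .$$
Along a subsequence with $m\gamma\lesssim\log m$, we have $w(\ell)\lesssim b^2/\log m$. The right side is then $\gtrsim a(\gamma)$, whereas $\mathrm{KL}(\rho_1\|\rho_2)=0$. ∎

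### A.5 Proofs for the necessity results

**Proof of Proposition 7.** Partition $\mathcal X$ into sets $A_1,\dots,A_n$ of equal mass, and let $p_j=(1+n1_{A_j})/2$. Then $\mathrm{KL}(p_j\sigma\|\sigma)\ge\frac12\log n-\log2$.

The $p_j$ average to one, so the trace terms in $\Delta_1^\gamma(p_j\sigma\|\sigma)$ average to zero. Since $p_j\ge\frac12$,
$$\frac1n\sum_j\Delta_1^\gamma(p_j\sigma\|\sigma)\le\sum_i\log\frac{\lambda_i+\gamma}{\lambda_i/2+\gamma}\le\operatorname{tr}P .$$
By Lemma 10, $\liminf\operatorname{tr}P/b(\gamma)\ge\frac12\log n-\log2$ for every $n$. This proves the first claim.

Under the additional hypothesis,
$$\frac{d\log(\gamma\operatorname{tr}P)}{d\log\gamma}=\frac{\operatorname{tr}P^2}{\operatorname{tr}P}\to0 .$$
Hence $\operatorname{tr}P=\gamma^{-1+o(1)}$, and $\sum_j\lambda_j^s\ge\gamma^s\operatorname{tr}P\to\infty$ for $0<s<1$. ∎

**Proof of Proposition 8.** Let $\mathcal D=\mathbb N\setminus\bigcup_{i\ge1}(10^i,3\cdot10^i]$, and let $\epsilon_n$ be independent fair bits. Let $\rho_2$ be the law of $\sum_{n\in\mathcal D}\epsilon_n4^{-n}$, and let $d\rho_1/d\rho_2=\frac12+\epsilon_1$. Since $\mathcal D$ has positive lower density, both measures vanish on sets of dimension zero.

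For $J=10^i$, the support consists of $n$ clusters, with $2^{J/2}\le n\le2^J$. They have diameter at most $4^{-3J}$ and are at least $4^{-J}/2$ apart.

Let $S=[\frac32J\log4,\,2J\log4]$ and $b=\int_Sw\asymp Jw(J)$. The kernel $\int_SG_uw\,du$ equals $b$ within clusters and $0$ between them, up to an error $O(b4^{-2J})$.

Take $\gamma=b/n$, so that $\ell\asymp J$. The block kernel has $n$ eigenvalues comparable to $\gamma$, and $g_t$ is constant on clusters with $|g_t|\asymp1$. Proposition 1 and Lemma 9(c) give $\Delta_1^\gamma\gtrsim n\asymp J\,a(\gamma)$. Let $i\to\infty$ and use Lemma 10. ∎
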